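# Simultaneous Recurrence in the Analysis of Learning Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning process is meant to reach a target set of states. Mendelson and Nelken proved that, under a weak continuity assumption, the orbit of a given initial state almost surely either visits an open target infinitely often or converges to the set from which the target is inaccessible. We strengthen their theorem to an inequality which counts the visits and holds for all initial states at once, including those chosen with knowledge of the whole input sequence. For discontinuous rules with non-expanding branches, an everywhere accessible target is then visited by every orbit with a common positive frequency. For expanding rules we find the sharp rate of expansion which an orbit needs in order to avoid the target. As an application, we prove the conjecture of Mendelson and Nelken on the ordering of the Kohonen lattice.

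**Keywords:** learning processes, recurrence, random maps, Perceptron, Kohonen algorithm

## 1 Introduction

The first thing to ask of a learning rule is whether its orbits keep returning to the states it was designed to find. Mendelson and Nelken (2001, Corollary 2.6) gave a general answer. Suppose that the state space is compact, the target $O$ is open, and the rule is continuous in a weak almost sure sense. Let $A$ be the set of states from which $O$ cannot be reached. Then almost surely the orbit either enters $O$ infinitely often or converges to $A$.

This theorem does not count the visits, and its exceptional null set depends on the initial state. For a fixed initial state, counting is by now standard in the theory of Feller chains (Breiman, 1960; Benaïm et al., 2015; see Barrientos and Malicet, 2024, for contracting Lipschitz maps). The second limitation is more serious. It leaves out every initialization which depends on the training data, and it does not say whether a single stream of examples trains all students.

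The closest work on this question concerns the "deterministic chaos game" for families of continuous maps. Leśniak (2015) obtained a null set independent of the initial state for non-expanding maps. Barrientos et al. (2017) treated further classes and gave counterexamples. These arguments construct one finite string of inputs which works for every state, and they rely on continuity. A learning rule which selects a winner, or tests for a mistake, can tear apart two arbitrarily close orbits.

Our method has two steps. First, under the continuity assumption alone, we show that the time which any orbit spends away from $A$ is bounded in terms of its visits to $O$ and the cost of predicting the orbit from past inputs. The orbit of a fixed state costs nothing to predict, which gives the theorem of Mendelson and Nelken. Second, we bound this cost for piecewise continuous rules. Even an initial state chosen with hindsight meets the discontinuities so rarely that only expansion can contribute a linear cost.

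We then turn to examples. The normalized Perceptron almost surely has an initial state which never approaches the teacher. In contrast, the nearest neighbor Kohonen process orders all non-degenerate orbits simultaneously. Three further examples show that the general results are sharp.

## 2 General Theory

Let $(X,d)$ be a compact metric space, $V$ a standard Borel space, and $T:X\times V\to X$ a Borel map. The inputs $v_0,v_1,\dots$ are independent with law $\nu$. The orbit of $x$ is given by $x_0=x$ and $x_{n+1}=T(x_n,v_n)$. All orbits use the same inputs.

Fix an open set $O\subset X$ and put

$$\tau(x)=\min\{n\ge0:x_n\in O\},\qquad A=\{x:P(\tau(x)<\infty)=0\},$$

$$N_n(x,E)=\#\{0\le j<n:x_j\in E\}.$$

Open balls are denoted by $B(x,r)$, and $d(x,\emptyset)=\infty$. We say that an inequality involving $x,n,t$ holds **uniformly** if, for each $t>0$, there is an event of probability at least $1-e^{-t}$ on which it holds for *all* $x\in X$ and *all* $n\ge1$.

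**Assumption 1.** *For every $x\in X$ and $\nu$-almost every $v$, the map $T(\cdot,v)$ is continuous at $x$.*

Mendelson and Nelken allow the null set to depend also on the sequence approaching $x$. The following form of Doob's (1953) separability argument shows that the difference is only the choice of a version of $T$.

**Lemma 2.1.** *Suppose that $T(y_m,\cdot)\to T(x,\cdot)$ almost everywhere whenever $y_m\to x$. Then there is a Borel rule $\tilde T$ satisfying Assumption 1 such that, for every $x$, $\tilde T(x,\cdot)=T(x,\cdot)$ almost everywhere.*

We measure how hard it is to predict an orbit as follows.

**Definition 2.2.** *An observer consists of a probability space $(\Theta,\pi)$ and measurable guesses $Y_j=Y_j(\theta;v_0,\dots,v_{j-1})\in X$. Its cost on the orbit of $x$, at resolution $\delta$, is*

$$I_n^\delta(x)=-\log\pi\{\theta:d(Y_j,x_j)<\delta\text{ for all }j<n\}.$$

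Thus an observer sees past inputs and may toss coins, but is not told $x$.

The numbers $q_k=\sup_xP(\tau(x)\ge k)$ are submultiplicative by the Markov property. Hence the *escape rate* $\gamma=-\lim_k k^{-1}\log q_k$ exists in $[0,\infty]$. Our main result is the following.

**Theorem 2.3.** *Let Assumption 1 hold.*

*(a) For every compact $K\subset X\setminus A$ there are $\delta>0$ and $C<\infty$ such that, for every observer, uniformly,*

$$N_n(x,K)\le C\big(N_n(x,O)+I_n^\delta(x)+t+1\big).\tag{1}$$

*(b) If $A=\emptyset$ then $\gamma>0$. For every $0<\gamma'<\gamma$ there are $\delta>0$ and $C<\infty$ such that, for every observer, uniformly,*

$$\gamma'n\le I_n^\delta(x)+t+C\big(N_n(x,O)+1\big).\tag{2}$$

Informally, an observer who can follow an orbit which avoids $O$ can also bet successfully on the coming inputs. The winnings from such bets cannot greatly exceed the cost of following the orbit. The lemma and the theorem are proved in the appendix.

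**Corollary 2.4** (Mendelson and Nelken). *Under the hypothesis of Lemma 2.1, for each fixed $x$, almost surely $x_n\in O$ infinitely often or $d(x_n,A)\to0$.*

**Proof:** By Fubini's theorem, replacing $T$ with $\tilde T$ almost surely leaves the orbit of any fixed state unchanged, so it does not change $A$. The observer $Y_j=x_j$ has cost zero on the orbit of $x$. Apply (1) to the sets $K=\{y:d(y,A)\ge1/m\}$ and let $t\to\infty$. Almost surely, if $O$ is visited finitely often then so is each of these sets. ■

To treat all initial states together, we need one observer which does well on every orbit. Such an observer exists for rules which choose among finitely many updates.

**Assumption 2.** *$T(x,v)=F_{\sigma(x,v)}(x,v)$, where the branches $F_1,\dots,F_M:X\times V\to X$ are Borel and continuous in $x$. The selection $\sigma$ is Borel, and for every $x$ and almost every $v$, $\sigma(\cdot,v)$ is constant near $x$.*

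This implies Assumption 1, while allowing every map $T(\cdot,v)$ to be discontinuous. Let $\Phi_j^x(y)$ be the result of applying to $y$ the branches and inputs used in the first $j$ steps of the orbit of $x$. The *expansion* $\Lambda_n(x)$ is the least $\Lambda\in[0,\infty]$ such that

$$d(\Phi_j^x(y),x_j)\le e^{\Lambda}d(y,x)\quad\text{for all }y\ne x\text{ and }j<n.$$

**Theorem 2.5.** *Let Assumption 2 hold and let $0<\eta\le1/2$. For every sufficiently small $\delta>0$ and every Borel probability measure $\mu$ on $X$, there is an observer such that, uniformly,*

$$(1-\eta)I_n^\delta(x)\le-\log\mu\big(B(x,\delta e^{-\Lambda_n(x)})\big)+\eta(3n+t).\tag{3}$$

The proof is in the appendix. Its idea is that the cost is controlled by the number of encounters with discontinuities, which in turn is a small fraction of $I_n^\delta(x)+n+t$.

Say that an orbit *converges to $A$ in density* if, for each $r>0$, the times at which $d(x_n,A)\ge r$ have density zero.

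**Corollary 2.6.** *Let Assumption 2 hold.*

*(a) Suppose that the branches are 1-Lipschitz in $x$. Then, almost surely, every orbit either visits $O$ with positive upper density or converges to $A$ in density. If $A=\emptyset$, there is a constant $C$ such that, uniformly,*

$$n\le C\big(N_n(x,O)+t+1\big).\tag{4}$$

*In particular, $\sup_x\tau(x)\le C(t+1)$ with probability at least $1-e^{-t}$.*

*(b) Suppose instead that $X$ has upper box dimension at most $\Delta$, where $0<\Delta<\infty$. Then, almost surely, the dichotomy in (a) holds for every orbit with $\Lambda_n(x)=o(n)$. If $A=\emptyset$, then almost surely every $x$ with $N_n(x,O)=o(n)$ satisfies*

$$\liminf_{n\to\infty}\frac{\Lambda_n(x)}n\ge\frac\gamma\Delta.\tag{5}$$

**Proof:** Decreasing $\delta$ increases the cost, so (1) and (2) remain true for smaller $\delta$ with the same $C$. We combine them with (3), using $t+\log2$ in place of $t$ in each.

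For (a), take $\mu$ with full support. By compactness $\inf_x\mu(B(x,\delta))>0$. Since $\Lambda_n=0$, we obtain, uniformly,

$$N_n(x,K)\le C\big(N_n(x,O)+6\eta n+2t+C_\eta\big),$$

where $C$ does not depend on $\eta$. Take $K=\{y:d(y,A)\ge1/m\}$ and countably many values $\eta\to0$ to get the dichotomy. If $A=\emptyset$, take $K=X$ and $\eta\le1/(12C)$ to get (4).

For (b), let $\mu=\sum_{l\ge1}\mu_l/(l(l+1))$, where $\mu_l$ is uniform on a smallest $2^{-l}$-net. For each $\Delta'>\Delta$ there is $c>0$ with $\mu(B(x,r))\ge cr^{\Delta'}$ for all $x$ and $r\le1$. The first term on the right of (3) is therefore at most $\Delta'\Lambda_n(x)$ plus a constant, and the dichotomy follows as before. If $A=\emptyset$, then (2) gives

$$(1-\eta)\gamma'\le\Delta'\liminf_n\Lambda_n(x)/n+3\eta$$

for every $x$ with $N_n(x,O)=o(n)$, almost surely. Let $\eta\to0$, $\gamma'\to\gamma$ and $\Delta'\to\Delta$ along sequences. ■

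Part (b) covers rules which are non-expanding only on average. Indeed, if the branches are $L(v)$-Lipschitz and $\log L$ is integrable with non-positive mean, then $\sup_x\Lambda_n(x)=o(n)$ by the law of large numbers.

Inequality (5) is related to the entropy inequalities behind the invariance principle (Ledrappier, 1986; Crauel, 1990) and to escape rate inequalities (Young, 1990). Those concern invariant measures of linear or smooth systems, whereas (5) applies to each orbit of a discontinuous rule.

## 3 Examples

We revisit two of the processes studied by Mendelson and Nelken, and then examine the limits of the theory.

### 3.1 The Perceptron

Write $v'$ for an example multiplied by its label $\pm1$. The margin Perceptron replaces $x$ by $x+\varepsilon v'$ when $\langle x,v'\rangle<1$, and then projects onto a fixed closed ball. If $v'$ has a density, Assumption 2 holds with two 1-Lipschitz branches. Corollary 2.6(a) therefore applies to every open target, even with noisy labels.

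The normalized Perceptron behaves differently. Its states and examples are unit vectors in $\mathbb R^D$, $D\ge2$, and the labels are given by a teacher $e$, so that $\langle e,v'\rangle\ge0$. The state moves to $(x+\varepsilon v')/|x+\varepsilon v'|$ if $\langle x,v'\rangle<0$, and stays in place if $\langle x,v'\rangle>0$. Mendelson and Nelken (2001, Corollary 3.1) obtain recurrence of the balls around $e$ for an initial state chosen in advance. That restriction cannot be removed.

**Proposition 3.1.** *Let $0<\varepsilon<1$ and let $\nu$ be uniform on the sphere. Almost surely, some orbit stays forever in $H=\{x:\langle x,e\rangle\le0\}$.*

**Proof:** We run the process backwards; compare Barrientos et al. (2017, Theorem E). If $\langle y,v'\rangle\ge0$, put $\Gamma(y,v)=y$. Otherwise put $\Gamma(y,v)=\rho y-\varepsilon v'$, where $\rho$ is the unique positive number making this a unit vector. Then $\Gamma(\cdot,v)$ maps $H$ into $H$. In the second case $\langle\Gamma(y,v),v'\rangle<0$. Hence $T(\Gamma(y,v),v)=y$ whenever $\langle y,v'\rangle\ne0$.

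The rule $\Gamma$ satisfies Assumption 1. It thus defines a Feller chain on the compact set $H$, which has a stationary law. Reversing the time index gives a stationary sequence $y_n=\Gamma(y_{n+1},v_n)$ in $H$, where the $v_n$ are independent with law $\nu$ and $v_n$ is independent of $y_{n+1}$. Almost surely $\langle y_{n+1},v_n'\rangle\neq0$ for all $n$, and then $y_{n+1}=T(y_n,v_n)$ for all $n$. ■

### 3.2 The multi-dimensional Kohonen process

The units form the lattice $G=\prod_{s=1}^D\{0,\dots,n_s\}$, where $n_s\ge1$ and $L=\sum_sn_s\ge2$. Let $U_i=\{j\in G:\|i-j\|_1\le1\}$. A state assigns to each unit $j$ a point $x^j$ of $Q=[0,1]^D$. It is *non-degenerate* if these points are distinct.

Given $v\in Q$, the winner is the unit $i$ for which $x^i$ is nearest to $v$, with ties broken by any Borel rule. For a fixed $0<a<1$, the new state is

$$F_i(x,v)^j=\begin{cases}(1-a)x^j+av,&j\in U_i,\\x^j,&j\notin U_i.\end{cases}$$

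A state is *ordered* if, for each $s$, the $s$-th coordinate of $x^j$ is strictly monotone in $j_s$, in the same sense along all lattice lines. Let $O$ be the set of ordered states. For $D=2$, Mendelson and Nelken conjectured that order can be reached from every non-degenerate state and recurs almost surely. (They also allow the axes to be exchanged, which only enlarges the target.)

Flanagan (1996) studied ordering for everywhere positive neighborhood functions; see also Cottrell et al. (1998, Theorem 8). Doeblin's condition was established by Bouton and Pagès (1997) without neighbors, and by Sadeghi (2001) for a class of neighborhood functions. All these results treat one initial state at a time.

**Theorem 3.2.** *Let $\nu$ be equivalent to Lebesgue measure on $Q$. There is a constant $C$ such that, for each $t>0$, with probability at least $1-e^{-t}$, every orbit consisting of non-degenerate states satisfies (4) for all $n$. The orbit of a fixed non-degenerate state is almost surely of this kind. In particular, the conjecture holds.*

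Assumption 1 fails at degenerate states. We restore it by recording the directions between points, as in the compactification of configuration spaces (Sinha, 2004).

For non-degenerate $x$ and $j\ne k$, put $u^{jk}=(x^j-x^k)/|x^j-x^k|$. Let $Z$ be the product of $Q^G$ with one unit sphere for each ordered pair $j\neq k$, with the maximum metric. Let $X$ be the closure in $Z$ of the points $z=(x,u)$ just defined. On $Z\times Q$ set

$$\psi^{jk}(z,v)=\Big\langle v-\frac{x^j+x^k}2,u^{jk}\Big\rangle,\qquad b^{jk}(z,v)=(1-a)x^j+av-x^k.$$

For $z\in X$ with $x^j\ne x^k$, we have $\psi^{jk}>0$ exactly when $v$ is nearer to $x^j$ than to $x^k$. Call $(z,v)\in X\times Q$ *regular* if none of the $\psi^{jk}$ and $b^{jk}$ vanish. This is an open condition, and for each $z$ it holds for almost every $v$.

At a regular pair there is a unique $i$ with $\psi^{ik}>0$ for all $k\ne i$, because the signs agree with those at nearby non-degenerate states. Declare $i$ the winner and replace $x$ by $F_i(x,v)$. Say that $i$ *splits* $j$ and $k$ if exactly one of them lies in $U_i$. Keep $u^{jk}$ for pairs which are not split. For split pairs the new difference is $b^{jk}$ or $-b^{kj}$, and we take its direction.

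This update is continuous at regular pairs. On non-degenerate states it agrees with the Kohonen rule and preserves non-degeneracy, so by density it takes values in $X$. At an irregular pair, use the Kohonen rule if both $x$ and its image are non-degenerate, and leave $z$ unchanged otherwise.

We have obtained a Borel rule on $X$ which satisfies Assumption 1, and every non-degenerate Kohonen orbit is one of its orbits. We regard $O$ as an open subset of $X$.

**Lemma 3.3.** *For this rule, $A=\emptyset$.*

**Proof:** Appendix A.2 shows that $O$ is accessible from non-degenerate states. It remains to reach such a state.

Call a maximal set of units with a common position a *cluster*. Regular steps never merge clusters, and they separate every split pair. It is thus enough to show that, from any degenerate state, some cluster is eventually split with positive probability.

Suppose not, and let $J$ be a cluster with at least two units. Every cluster contains the winner with positive probability. When the winner is in $J$, all of $J$ moves, almost surely to the interior of $Q$. After such a step we may assume that the position $p$ of $J$ is interior.

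For regular inputs $v$ near $p$ the winner belongs to $J$. The reflection $v\mapsto2p-v$ reverses the signs of all $\psi^{jk}$ with $j,k\in J$. Hence two different units $i,i'\in J$ each win with positive probability. Neither splits a cluster, so $J\subset U_i\cap U_{i'}$. Since the lattice has no triangles, $J=\{i,i'\}$ and these units are adjacent.

The lattice is connected and has at least three units, so one of the two, say $i$, has a neighbor $k\notin J$. Since $i$ splits no cluster, the cluster of $k$ lies in $U_i\setminus J$. Some unit of that cluster wins with positive probability. It is adjacent to $i$, and therefore not to $i'$. It splits $J$, a contradiction. ■

The directions $u^{jk}$ can be expanded without bound, so Corollary 2.6(a) does not apply directly. The following substitute for Theorem 2.5 is proved in Appendix A.3.

**Lemma 3.4.** *For every $0<\eta\le1/2$ and $\delta_0>0$ there are an observer and a constant $C_0$ such that, for each $t>0$, with probability at least $1-e^{-t}$, all non-degenerate Kohonen orbits satisfy $I_n^{\delta_0}\le C_0+10\eta n+t$ for all $n$.*

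**Proof of Theorem 3.2:** By Lemma 3.3 we may take $K=X$ in (1). Let $\delta_0$ and $C$ be the resulting constants. Insert the bound of Lemma 3.4 with $\eta\le1/(20C)$, and absorb the term $10C\eta n$ on the left. Finally, along the orbit of a fixed non-degenerate state all steps are almost surely regular, so the orbit remains non-degenerate. ■

### 3.3 Processes at the limits of the theory

In each example the target is an absorbing point $*$ at distance 1 from all other states. We write $\mathbb T$ for the circle of length 1.

**Example 3.5** (the constant in (5) is sharp). The states are binary sequences, at distance $2^{-l}$ when their common prefix has length $l$. The inputs are fair bits. If the input equals the first bit of the state, that bit is deleted. Otherwise the process moves to $*$. Here $\Delta=1$ and $\gamma=\log2$. The orbit of $x=(v_0,v_1,\dots)$ avoids the target and has $\Lambda_n(x)=(n-1)\log2$.

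**Example 3.6** (the Feller property cannot replace Assumption 1). The states are sequences $(\xi_m)_{m\ge1}$ in $\mathbb T$, with the product topology, and the inputs are uniform on $\mathbb T$. The state stays in place if $v\in\bigcup_mB(\xi_m,2^{-m-2})$, and moves to $*$ otherwise. The probability of staying is continuous in the state and at most $1/2$, so the chain is Feller and $A=\emptyset$. Both branches are 1-Lipschitz.

Nevertheless, the state $(v_0,v_1,\dots)$ never moves. An observer who makes one constant guess from a finite net follows it at bounded cost. Thus both (1) and (4) fail.

**Example 3.7** (convergence in density cannot be replaced by convergence). The states are $(\xi,h)\in\mathbb T\times\{0,\frac18,\frac1{16},\dots\}$, with the maximum metric. An input is a uniform point $u\in\mathbb T$ together with a fair coin. If $u\notin B(\xi,h)$, the height $h$ is halved. Otherwise the state is *hit*: on heads $h$ becomes $1/8$, and on tails the process moves to $*$. Corollary 2.6(a) applies, with $A=\mathbb T\times\{0\}$. We show that with probability at least $1/2$ some orbit returns to height $1/8$ infinitely often. Such an orbit neither visits $O$ nor converges to $A$.

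Consider closed arcs $J$ of positive length with rational endpoints. Say that $J$ is *reset* at time $n$ if all orbits from $J\times\{1/8\}$ then have height $1/8$. Call such a pair $(J,n)$ *fertile* if subarcs of $J$ are reset at arbitrarily late times.

After a reset, a given point is ever hit again with probability at most $\sum_{i\ge0}2\cdot2^{-i-3}=1/2$. So, with conditional probability at least $1/2$, a subset of $J$ of some positive measure $c$ is never hit again. On this event, at each later time the part of $J$ not yet hit is a finite union of arcs of total length at least $c$. A subarc is then reset at the next step with conditional probability at least $c/2$. By the conditional Borel–Cantelli lemma, a reset pair is fertile with conditional probability at least $1/2$.

Lévy's zero-one law now shows that, almost surely, every fertile $(J,n)$ is followed by a fertile $(J',n')$ with $J'\subset J$ and $n'>n$. Every arc is reset at time 0, and a common point of the resulting nested arcs gives the required orbit.

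## 4 Concluding Remarks

Recurrence from a fixed state needs only the Feller property. The continuity assumption of Mendelson and Nelken contains more: it makes the same inputs work for a whole neighborhood of states. This is what allows the initial state to depend on the data, provided the rule does not expand too much.

Our constants come from compactness and may be very large, so Theorem 3.2 is consistent with the slow ordering reported by Mendelson and Nelken. It also concerns order in their sense only, and does not assert that the units spread evenly over the cube.

## A Appendix

### A.1 Proofs of the results in Section 2

We use two standard facts (Kechris, 1995). First, analytic sets, which include projections of Borel sets, are universally measurable. Second, a family of non-empty closed sets $E(\omega)\subset X$ has a Borel selection if $\omega\mapsto d(z,E(\omega))$ is Borel for every $z$.

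**Proof of Lemma 2.1:** Enumerate a countable dense set $X_0\subset X$, and let $p_m(x)$ be its first point in $B(x,1/m)$. Let $\tilde T(x,v)$ be a Borel selection from the cluster points of the sequence $T(p_m(x),v)$. By hypothesis, $\tilde T(x,\cdot)=T(x,\cdot)$ almost everywhere.

Fix $x$ and put

$$o_m(v)=\sup\{d(T(y,v),T(x,v)):y\in X_0\cap B(x,1/m)\}.$$

Choose a finite set $E_m\subset X_0\cap B(x,1/m)$ on which this supremum is attained to within $1/m$, except for a set of inputs of measure at most $2^{-m}$. Listing $E_1,E_2,\dots$ gives a sequence converging to $x$. The hypothesis and the Borel–Cantelli lemma give $o_m\to0$ almost everywhere. Finally, $d(\tilde T(y,v),T(x,v))\le o_m(v)$ for every $y\in B(x,1/m)$, which proves Assumption 1. ■

The next lemma is an instance of the method of mixtures (Ville, 1939; Robbins, 1970), also familiar from PAC-Bayesian bounds. The observer plays the role of a weighted sequential cover in the sense of Rakhlin et al. (2015). In this lemma the guesses may lie in any compact metric space $Z\supset X$.

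**Lemma A.1.** *Let $g:Z\times V^k\to(0,\infty)$ be Borel, with $\int g(y,\cdot)\,d\nu^k\le1$ for all $y$. Put $w_j=(v_j,\dots,v_{j+k-1})$ and $g_\delta(x,w)=\inf_{d(y,x)<\delta}g(y,w)$. For each observer and each $0\le r<k$, uniformly,*

$$\sum_{\substack{0\le j\le n-k\\ j\equiv r\ (\mathrm{mod}\ k)}}\log g_\delta(x_j,w_j)\le I_n^\delta(x)+t.$$

**Proof:** Since $Y_j$ depends only on $\theta$ and the inputs before time $j$,

$$\mathcal M_m=\int\prod_{i<m}g(Y_{r+ik},w_{r+ik})\,d\pi$$

is a non-negative supermartingale with $\mathcal M_0=1$. By the maximal inequality, $\sup_m\mathcal M_m\le e^t$ with probability at least $1-e^{-t}$. This event does not involve $x$. Given $x$ and $n$, let $m$ be the number of terms in the sum, restrict the integral to the set in Definition 2.2, and take logarithms. ■

**Lemma A.2.** *Let $K\subset X$ be compact and $S\subset X\times V^k$ be Borel. Suppose that, for each $z\in K$,*

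$$\nu^k\{w:(x,w)\in S\text{ for all }x\text{ near }z\}>p.$$

*Then there are $\delta>0$ and a Borel set $W\subset X\times V^k$ whose sections satisfy $\nu^k(W_y)\ge p$ and $B(y,2\delta)\times W_y\subset S$ whenever $d(y,K)<\delta$.*

**Proof:** The sets $\{w:B(z,r)\times\{w\}\subset S\}$ have analytic complements and increase as $r\downarrow0$. So each $z\in K$ has a radius $r_z>0$ and a Borel set $H_z$ of measure at least $p$ with $B(z,4r_z)\times H_z\subset S$. Cover $K$ by finitely many balls $B(z_i,r_{z_i})$, and let $\delta$ be their least radius. If $d(y,K)<\delta$, put $W_y=H_{z_i}$ for the first $i$ with $y\in B(z_i,2r_{z_i})$. Put $W_y=\emptyset$ otherwise. ■

**Proof of Theorem 2.3:** The set of pairs $(x,v)$ for which $T(\cdot,v)$ is discontinuous at $x$ is analytic, and its sections at fixed $x$ are null. Fix $z$. Since $z_j$ is independent of $v_j$, Fubini's theorem shows that almost surely all the maps $x\mapsto x_j$ are continuous at $z$.

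Let $S_k$ be the set of $(x,w)\in X\times V^k$ for which $\tau(x)<k$ under the inputs $w$. As $O$ is open, almost every $w$ with $(z,w)\in S_k$ satisfies $(x,w)\in S_k$ for all $x$ near $z$. This has two consequences. By Fatou's lemma, $P(\tau(x)<k)$ is lower semicontinuous in $x$. Also, Lemma A.2 applies to $S_k$ with any $p<\inf_{z\in K}P(\tau(z)<k)$.

(a) The open sets $\{x:P(\tau(x)<k)>0\}$ increase and cover $K$, so one of them contains $K$. For this $k$ the infimum above is positive. Choose $p>0$ below it, and take $\delta$ and $W$ from Lemma A.2. Put $\alpha=-\log(1-p/2)$ and

$$g(y,w)=\begin{cases}e^\alpha\big(1-\frac12\mathbf 1\{w\in W_y\}\big),&d(y,K)<\delta,\\1,&\text{otherwise.}\end{cases}$$

Then $\int g(y,\cdot)\,d\nu^k\le1$. Suppose that $d(y,x_j)<\delta$. If $x_j\in K$ then $d(y,K)<\delta$. If $d(y,K)<\delta$ and $w_j\in W_y$, then the orbit visits $O$ during $[j,j+k)$. Hence

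$$\log g_\delta(x_j,w_j)\ge\alpha\,\mathbf 1\{x_j\in K\}-(\log2)\,\mathbf 1\{\text{a visit to }O\text{ during }[j,j+k)\}.$$

Apply Lemma A.1 to each residue $r$, with $t+\log k$ in place of $t$. For a given residue the intervals $[j,j+k)$ are disjoint. Summing over $r$ gives, uniformly,

$$N_n(x,K)\le k+\frac k\alpha\big(N_n(x,O)\log2+I_n^\delta(x)+t+\log k\big).$$

(b) The argument above with $K=X$ gives $q_k<1$ for some $k$, so $\gamma>0$. Now choose $k$ with $q_k<\frac12e^{-\gamma'k}$, and apply Lemma A.2 with $p=1-\frac12e^{-\gamma'k}$. Let $g=1/2$ on $W$ and $g=e^{\gamma'k}$ elsewhere. Again $\int g(y,\cdot)\,d\nu^k\le1$. Lemma A.1 with $r=0$ yields

$$\gamma'k\lfloor n/k\rfloor-(\gamma'k+\log2)N_n(x,O)\le I_n^\delta(x)+t,$$

which implies (2). ■

**Proof of Theorem 2.5:** Put $\lambda=\log(M/\eta)$. Each $z\in X$ has a radius $r_z$ and a Borel set $H_z$, with $\nu(H_z)\ge1-e^{-\lambda/\eta}$, such that $\sigma(\cdot,v)$ is constant on $B(z,4r_z)$ for all $v\in H_z$. The covering argument of Lemma A.2 gives a Borel set $E\subset X\times V$ with $\nu(E_y)\le e^{-\lambda/\eta}$ such that, for all small $\delta$, $\sigma(\cdot,v)$ is constant on $B(y,2\delta)$ whenever $v\notin E_y$.

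The observer draws $Y_0$ from $\mu$. At step $j$ it applies the branch $\sigma(Y_j,v_j)$ with probability $1-\eta$, and a uniformly chosen branch otherwise.

Fix the inputs, $x$ and $n$. Let $J$ denote the first term on the right of (3), which we may assume finite. Call $j$ a *cut* if $\sigma(\cdot,v_j)$ is not constant on $B(x_j,\delta)$, and let $c_n$ count the cuts before time $n$.

The observer succeeds if it starts in $B(x,\delta e^{-\Lambda_n(x)})$ and always picks the branch used by the orbit of $x$. Having done so up to time $j$, it picks correctly with probability at least $\eta/M$ at a cut, and at least $1-\eta\ge e^{-2\eta}$ otherwise. Thus

$$I_n^\delta(x)\le J+2\eta n+\lambda c_n<\infty.\tag{6}$$

Now take $k=1$ and $g=\exp\big(\frac\lambda\eta\mathbf 1_E-1\big)$, whose integral in $v$ is at most $2/e$. If $j$ is a cut, then $v_j\in E_y$ for every $y\in B(x_j,\delta)$. Lemma A.1 gives, uniformly,

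$$\lambda c_n\le\eta\big(I_n^\delta(x)+n+t\big).$$

Substituting this into (6) proves (3). ■

### A.2 An ordering algorithm for the Kohonen lattice

Fix a non-degenerate state $x$. Let $\mathcal R\subset Q^G$ be the closed set of states all of whose neighborhoods are visited from $x$ with positive probability. Since $O$ is open, it suffices to find an ordered state in $\mathcal R$.

Two operations preserve $\mathcal R$. A *pull at $i$* replaces $y$ by $F_i(y,y^i)$. To justify it, note that the process comes arbitrarily close to $y\in\mathcal R$ with positive probability, at a non-degenerate state $\tilde y$. Inputs near $\tilde y^i$ then have positive probability and make $i$ the winner, and $F_i$ is continuous. A *copy at $i$* sets $y^j=y^i$ for all $j\in U_i$. It is the limit of repeated pulls.

The *level* of a unit is the sum of its indices. Adjacent units lie on consecutive levels. The origin $o$ is the only unit with no neighbor below it, and the top unit, at level $L$, is the only one with no neighbor above it.

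We also need that the units on levels $2,\dots,l$ form a connected graph when $l\ge3$. Each of them is joined downwards to level 2. For distinct $i,i'$ on level 2, choose $s,s'$ with $i_s<i'_s$ and $i_{s'}>i'_{s'}$. Increasing $i_s$ by one and then decreasing $i_{s'}$ by one leads, through level 3, to a unit on level 2 which is closer to $i'$.

**1.** Present an input near $x^o$. The origin moves and the top unit does not. We may choose the input so that their positions $p$ and $q$ differ in every coordinate. The resulting state is in $\mathcal R$.

**2.** Copy at all units of levels $L,L-1,\dots,2$, in this order. Every unit except $o$ is now at $q$.

From now on the states have the form $y^i=q+\phi(i)(p-q)$, and both operations act on the real values $\phi(i)$. It suffices to make $\phi$ strictly decreasing along every upward edge.

Say that $\phi$ is *of type $m$* if three conditions hold: it equals a constant $c$ on levels $1,\dots,m$; $\phi(o)>c$; and levels $m,\dots,L$ carry constant, strictly decreasing values. At present $\phi$ is of type $L$.

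**3.** If $\phi$ is of type $m\ge5$, pull at $o$. Level 1 takes a value $c'\in(c,\phi(o))$. Next, pull at one unit of level 1. The origin stays above $c'$, and some unit $k$ of level 2 takes a value $c''\in(c,c')$.

Now copy at all units of levels $2,\dots,m-2$, starting with $k$, in an order in which each later unit is adjacent to an earlier one. This gives the value $c''$ to levels $1,\dots,m-1$ and changes nothing else. Thus $\phi$ is of type $m-1$. Repeat until the type is $\min(L,4)$.

**4.** Let $c$ be the current value on level 1. Pull at $o$, so that level 1 takes a value $c'\in(c,\phi(o))$. If $L=2$ we are done.

**5.** Pull once at each unit of level 1. The origin stays above $c'$, and all values on level 2 lie in $(c,c')$. If $L=3$ we are done.

**6.** Pull once at each unit of level 2. The values on levels 1 and 3 now lie in $(c,c')$, and the other levels are unchanged. Then pull repeatedly at $o$ until all values on level 1 lie in $(c',\phi(o))$.

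**7.** Pull repeatedly at all units of level 4. The values on level 3 tend to $c$ from above, so they eventually lie below all values on level 2. Level 4 keeps the value $c$. The values on level 5, if it exists, increase but stay below $c$, and higher levels do not change.

Every value on a level now exceeds every value on the next one, so the state is ordered. This completes the proof of Lemma 3.3. ■

### A.3 An observer for the Kohonen process

**Proof of Lemma 3.4:** We shall choose $0<\delta<\beta<\min(1,\delta_0/3)$. Call $\tilde z=(\tilde x,\tilde u)\in Z$ *close* to $z=(x,u)$ if $|\tilde x^j-x^j|<\delta$ and $|\tilde u^{jk}-u^{jk}|<\beta$ for all $j\ne k$. This means distance less than 1 in a rescaled maximum metric, to which we shall apply Lemma A.1. With $\kappa=1+\sqrt D$, close points satisfy

$$|\psi^{jk}(\tilde z,v)-\psi^{jk}(z,v)|<\kappa\beta,\qquad|b^{jk}(\tilde z,v)-b^{jk}(z,v)|<2\delta.\tag{7}$$

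The observer starts at a uniformly chosen point of a finite subset of $Z$ which contains a point close to every state. At each step it makes two choices, using independent coins.

1. With probability $1-\eta$ it picks the first unit $i$ with $\psi^{ik}(\tilde z,v)>0$ for all $k\neq i$, or the origin if there is none. Otherwise it picks $i$ uniformly. It replaces $\tilde x$ by $F_i(\tilde x,v)$.
2. With probability $1-\eta$ it keeps the directions of the pairs not split by $i$, and recomputes the others from the new positions, keeping the old direction if these coincide. Otherwise it draws the whole array $\tilde u$ uniformly from a $\beta$-net of the product of spheres, of size $R=R(\beta)$.

Consider a non-degenerate orbit. Call a step a *near tie* if some $|\psi^{jk}|\le\kappa\beta$, and a *near collision* if some $|b^{jk}|\le4\delta/\beta$, both evaluated at the true state. Let $c_n$ and $c_n'$ count these steps before time $n$.

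Suppose the observer is currently close. By (7), its default unit is the true winner unless there is a near tie. If it picks the true winner, its positions remain within $\delta$, since $F_i$ is 1-Lipschitz. Its default directions then remain within $\beta$ unless there is a near collision. For split pairs this follows from (7) and

$$\left|\frac{\tilde b}{|\tilde b|}-\frac b{|b|}\right|\le\frac{2|\tilde b-b|}{|b|}.$$

At any step, the random choices succeed with probabilities at least $\eta/|G|$ and $\eta/R$ respectively. Put $\lambda=\log(|G|/\eta)$ and $\lambda'=\log(R/\eta)$. The cost $I_n$ of staying close therefore satisfies

$$I_n\le C_1+4\eta n+\lambda c_n+\lambda'c'_n,\tag{8}$$

where $C_1$ is the logarithm of the number of starting points. Define

$$\log g(\tilde z,v)=\frac\lambda\eta\,\mathbf 1\Big\{\min_{j\ne k}|\psi^{jk}(\tilde z,v)|\le2\kappa\beta\Big\}+\frac{\lambda'}\eta\,\mathbf 1\Big\{\min_{j\ne k}|b^{jk}(\tilde z,v)|\le\frac{6\delta}\beta\Big\}-1.$$

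The first condition confines $v$ to at most $|G|^2$ slabs of width $4\kappa\beta$. Since $\nu$ is absolutely continuous and $\lambda$ does not depend on $\beta$, we may choose $\beta$ so that their total measure is at most $\frac12e^{-\lambda/\eta}$ for every $\tilde z$. This fixes $\lambda'$.

The second condition confines $v$ to at most $|G|^2$ balls of radius $6\delta/(a\beta)$. Choose $\delta$ so that their total measure is at most $\frac12e^{-(\lambda+\lambda')/\eta}$ for every $\tilde z$. Then $\int g(\tilde z,\cdot)\,d\nu\le2/e$.

By (7), a near tie or near collision at the true state implies the corresponding condition at every close point. Lemma A.1 shows that, with probability at least $1-e^{-t}$, for all these orbits and all $n$,

$$\lambda c_n+\lambda'c_n'\le\eta(I_n+n+t).$$

Together with (8), this gives $I_n\le2C_1+10\eta n+t$.

Finally, replace each guess by a nearest point of a fixed finite $\beta$-net of $X$. A close guess becomes a point of $X$ within $3\beta<\delta_0$ of the true state. For the resulting observer $I_n^{\delta_0}\le I_n$, as required. ■
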